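\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Nl}{N_{\mathrm{lone}}}
\newcommand{\Nc}{N_{\mathrm{acc}}}
\newcommand{\Na}{N_{\mathrm{all}}}

\title{Optimal Patrol of a Nonuniform Perimeter\\ under Surveillance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Patrollers leave a base at a capped long-run rate and travel once around a perimeter on which the attack time and the detection probability vary from point to point. They may halt but may not turn back. We show that if the attack time is bounded away from zero and has one-sided limits everywhere, then a single patrol attains at every point the best detection probability available to undercover patrollers, even against an attacker who watches the whole perimeter. The price of being watched is paid in the number of patrollers on duty. Under a nondegeneracy condition, we determine how many are needed to come within $\eps$ of the optimum at every point and after every observed history, up to constant factors in that number and in $\eps$. When the attack time is continuous, nonconstant and of bounded variation, and the detection probability is bounded away from 0 and 1, the number is of order $1/\eps$, up to logarithmic factors, against a lone attacker. It is of order $1/\eps^2$ as soon as he has one accomplice.
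\end{abstract}

\section{Introduction}
\label{sec:intro}

The perimeter of a real installation is rarely uniform. A gate can be forced faster than a wall can be climbed, and an intruder is easier to spot on open ground than among trees. Nor need the attacker work alone, since an accomplice farther along the route can report which patrollers are on their way. Can one patrol protect every point as well as it could if nobody were watching? If so, how many patrollers does it take?

\citet{Lin22} solves the uniform problem with a lone attacker. In his game, patrollers are dispatched at long-run rate $\lambda$, an attack lasts $t$ time units, and each passing patroller detects it independently with probability $p$. The value is $V(\lambda t,p)$ for both visible and undercover patrollers, where
\[
V(c,p)=1-(1-p)^{\lfloor c\rfloor}\bigl(1-p(c-\lfloor c\rfloor)\bigr)
\]
is the piecewise linear interpolation of $n\mapsto 1-(1-p)^n$. This function is increasing, concave and 1-Lipschitz in $c$. Lin's schedule is tuned to the single number $t$, and an accomplice upstream can read it in advance. He names nonuniform perimeters and accomplices as open directions. We treat nonuniformity and observing accomplices together.

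Cut the perimeter at the base and identify it with $[0,1]$. Choose the unit of time so that $\lambda=1$. An attack at $x$ takes time $t(x)$, and each inspection of $x$ during the attack detects it independently with probability $p(x)\in(0,1]$. We assume throughout that $\gamma\le t(x)\le1/\gamma$ for some $\gamma\in(0,1/2]$. A patroller is described by a monotone function $a$, where $a(x)$ is the time at which he inspects $x$. We require $|a(x)-a(y)|\ge\tau|x-y|$, where $\tau\ge0$ is the length of a lap at top speed. Thus a patroller may go in either direction, change speed and halt, but he inspects each point exactly once and earns nothing by lingering. Patrollers may travel together and overtake one another.

A \emph{patrol} is a random collection of patrollers. Write $D(u)$ for the number dispatched by time $u$, and $S_x(u)$ for the number who have inspected $x$ by time $u$. A patrol has \emph{rate at most $r$} if $\limsup D(u)/u\le r$ almost surely and $\limsup E[D(u)]/u\le r$. Its \emph{fleet} is the least almost sure bound on the number of patrollers on duty at once.

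The defender commits to a patrol of rate at most 1. The attacker then chooses a point $x$ and places observers, each of whom reports the time and direction of every inspection of one point. A \emph{lone} attacker observes only $x$. An attacker with an \emph{accomplice} observes $x$ and one other point of his choice. An \emph{all-seeing} attacker observes every point. Let $\mathcal F_u$ denote the observations up to time $u$. A patrol \emph{guarantees} $v(x)$ if there is a time $u_0$ such that, for every $x$, every permitted choice of observers and every $u\ge u_0$,
\begin{equation}
E\bigl[1-(1-p(x))^{S_x(u+t(x))-S_x(u)}\,\big|\,\mathcal F_u\bigr]\ge v(x)\quad\text{almost surely.}
\label{eq:guarantee}
\end{equation}
This criterion describes an attacker who can wait or withdraw until he likes what he sees. The patrols we construct also satisfy \eqref{eq:guarantee} at every finite stopping time after $u_0$. The value of the game is the supremum of the constants that can be guaranteed.

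Write $V_x=V(t(x),p(x))$. Undercover patrollers attain $V_x$ at every point with a fleet of $\lfloor\tau\rfloor+1$, by leaving at unit intervals with a uniformly random offset. Call a patrol \emph{$\eps$-optimal} if it has rate at most 1 and guarantees $V_x-\eps$. Let $\Nl(\eps)\le\Nc(\eps)\le\Na(\eps)$ be the smallest fleets of $\eps$-optimal patrols against the three kinds of attacker. To measure nonuniformity, let $K(\delta)$ be the supremum of the integers $j\ge0$ for which there are points
\[
x_1<y_1\le x_2<y_2\le\dots\le x_j<y_j\quad\text{with } |t(x_i)-t(y_i)|>\delta\text{ for all } i.
\]
Finally, write $\|z\|$ for the distance from $z$ to the nearest integer, and call $x$ \emph{nondegenerate} if
\[
\|t(x)\|\ge\gamma\qquad\text{and}\qquad p(x)(1-p(x))^{\lfloor t(x)\rfloor}\ge\gamma .
\]
The first condition excludes integer attack times, for which no randomization is needed. The second says that the fractional patroller matters.

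We prove three results. First, if $t$ has one-sided limits everywhere, then some patrol is $0$-optimal against an all-seeing attacker, under any speed limit (Theorem~\ref{th:value}). The value is therefore $\inf_xV_x$, whatever the attacker sees. The number of patrollers on duty in this patrol may grow without bound. Second, if every point is nondegenerate, then for small $\eps$
\[
\frac1C\left(1+\frac{K(C\eps)+\tau}{\eps}\right)\le\Na(\eps)\le C\left(1+\frac{K(\eps/C)+\tau}{\eps}\right),
\]
where $C$ depends only on $\gamma$, and the one-sided limits in the first result are also necessary (Theorem~\ref{th:fleet}). Third, suppose that $t$ is continuous, nonconstant and of bounded variation, and that $p$ is bounded away from 0 and 1. Then $\Nl(\eps)$ is of order $1/\eps$ up to logarithms, while $\Nc(\eps)$ and $\Na(\eps)$ are both of order $1/\eps^2$ (Theorem~\ref{th:lone}). On such a perimeter one accomplice essentially squares the fleet, and all further accomplices together cost a constant factor.

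Patrolling games on graphs with an unseen patroller were introduced by \citet{AMP11}. Attack times and detection probabilities that depend on the location appear in \citet{LACG13} and \citet{LAG14}, and \citet{MGLS26} recently studied dispersed locations with unequal detection rates. In these models the attacker does not observe the patrol.

An attacker who sees the patroller at his own location is studied by \citet{ACK20}. Attackers who see every move are standard in robotics \citep{AKK11,BGA12}, where \citet{OAK20} let the policy vary along a fence. These works fix the number of patrollers, and the budget is not a dispatch rate. To our knowledge, the closest earlier result remains that of \citet{Lin22}, whose schedule is our building block.

Our method treats the perimeter as a line of queues. The max-plus recursion below and its analysis through lattice paths are adapted from work on tandem queues \citep{GW91,Martin02}. The use of a quadratic test function to estimate a queue goes back to \citet{Kingman62}. Sharing randomness between stations, as we do against a lone attacker, has a counterpart in \citet{Kelly82} and \citet{Browning98}. The main new step is the lower bound, which shows that \emph{every} near-optimal patrol must contain such queues.

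Section~\ref{sec:zones} constructs the patrol and finds the value. Section~\ref{sec:two} analyzes an arbitrary near-optimal patrol at two locations. Section~\ref{sec:fleet} determines the fleet, Section~\ref{sec:lone} treats the lone attacker, and Section~\ref{sec:conclusion} concludes. Except in Section~\ref{sec:lone}, the letters $C$ and $c$ in estimates denote positive constants that depend only on $\gamma$ and may change from line to line.

\section{Patrol Game on a Row of Zones}
\label{sec:zones}

A \emph{batch of mean $z$} consists of $\lfloor z+U\rfloor$ patrollers, where $U$ is uniform on $[0,1)$. It detects an attack with probability $V(z,p)$, which is the most that any random number of patrollers with mean $z$ can achieve \citep{LAG14}. On a uniform perimeter, sending an independent batch of mean $t$ every $t$ time units is a version of Lin's schedule. We divide the perimeter into zones and run one such schedule in each. The difficulty is that all zones draw on the same stream of patrollers.

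\subsection{Keeping the Zones in Step}

Suppose that there are $k$ zones, and that zone $i$ asks for $A_i(l)$ patrollers at step $l$. Fix a positive integer $B$. Let the cumulative number released into zone $i$ be $G_i(0)=0$ and
\begin{equation}
G_i(l)=\max_{1\le j\le k}\bigl\{G_j(l-1)+A_j(l)-B|i-j|\bigr\}.
\label{eq:rule}
\end{equation}
In words, each zone receives what it asks for, and a zone that falls too far behind a neighbor receives more. The triangle inequality gives
\begin{equation}
|G_i(l)-G_{i+1}(l)|\le B,\qquad A_i(l)\le G_i(l)-G_i(l-1)\le\max_jA_j(l).
\label{eq:props}
\end{equation}
A \emph{path} is a sequence of zones $\pi=(\pi_1,\dots,\pi_H)$, and its \emph{displacement} is $J(\pi)=\sum_h|\pi_{h+1}-\pi_h|$. Iterating \eqref{eq:rule} yields
\begin{equation}
\max_iG_i(l+H)-\max_iG_i(l)\le\max_\pi\Bigl\{\sum_{h=1}^HA_{\pi_h}(l+h)-BJ(\pi)\Bigr\}.
\label{eq:path}
\end{equation}
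We call the expression in braces the \emph{weight} of $\pi$. Put $M=\lceil2/\gamma\rceil$, which bounds every batch that we use. The next lemma bounds the additional releases independently of the number of zones.

\begin{lemma}
\label{le:rate}
Let $0<\delta\le\gamma/6$ and $r\in[1/2,2]$, and let $t_1,\dots,t_k\in[\gamma/2,1/\gamma]$ be multiples of $\delta$. Let $A_i(l)$ be a batch of mean $rt_i$ when $l\delta$ is a multiple of $t_i$, and $0$ otherwise, with all batches independent. Put $b=\lceil1/\delta\rceil$ and $B=16b+M$. Then $\limsup_l G_1(l)/(l\delta)\le r+C\delta$, almost surely and in the mean.
\end{lemma}

\begin{proof}
Let step $l$ occur at time $l\delta$, and cut time into blocks of length $\Lambda=\gamma b^2/2$. A \emph{cell} is a pair consisting of a zone and a block. It contains at most $b^2+1$ batches, and their centered sizes form a random walk with steps smaller than 1 and of variance at most $1/4$. Make a mark whenever this walk has moved by at least $b$ since the previous mark, or since the start of the cell if there is none. Let $\nu$ be the number of marks. Kolmogorov's inequality and the strong Markov property give $P\{\nu\ge j\}\le2^{-j}$, so $E[(3/2)^\nu]\le2$. Different cells are independent.

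An \emph{itinerary} is a sequence of cells that starts in the first block and always moves either to the next block or to an adjacent zone. There are at most $k3^j$ itineraries of length $j$. For each of them, the sum of $\nu$ over its distinct cells exceeds $7j$ with probability at most $(2(2/3)^7)^j<6^{-j}$. By the Borel--Cantelli lemma, almost surely this happens for no itinerary of sufficiently large length.

Consider a path over the first $n$ blocks with displacement $J$. Its cells lie on an itinerary of length $n+J$, and it splits into at most $n+J$ runs of consecutive steps, each within one cell. The batches in a run of $h$ steps have total mean at most $rh\delta+M$. If the run contains $j$ marks, their centered sum is at most $2b+2bj$. For large $n$, the weight of every such path is therefore at most
\[
rn\Lambda+(M+2b)(n+J)+14b(n+J)-BJ=rn\Lambda+Bn .
\]
Since $B/\Lambda\le C\delta$, the almost sure bound follows from \eqref{eq:path}. The bound in the mean follows because $G_1(l)\le Ml$.
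\end{proof}

We now turn this accounting into movements on the perimeter.

\begin{lemma}
\label{le:patrol}
Let $0<\delta\le\gamma/6$, $r\in[1/2,2]$ and $K(\delta)<\infty$. There is a patrol with rate at most $r+C\delta$ and fleet at most $C(1+(K(\delta)+\tau)/\delta)$ that guarantees $V(r(t(x)-3\delta),p(x))$ against an all-seeing attacker.
\end{lemma}

\begin{proof}
We first partition $[0,1]$ into $k\le6K(\delta)+1$ intervals, possibly single points, on each of which $t$ varies by at most $\delta$. If $K(\delta)=0$, one interval suffices. Otherwise set $z_0=0$ and, while $z_j<1$, let $z_{j+1}$ be the largest $z\le1$ such that $t$ varies by at most $\delta$ on $(z_j,z)$. We have $z_{j+1}>z_j$ because $K(\delta)$ is finite. On each interval $(z_j,z_{j+2})$ the function $t$ varies by more than $\delta$, so there are at most $2K(\delta)+1$ open intervals $(z_j,z_{j+1})$. These intervals and their endpoints are the zones, and there are at most $4K(\delta)+3$ of them.

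Number the zones from left to right. Let $t_i$ be the largest multiple of $\delta$ with $t_i+\delta\le t(x)$ throughout zone $i$. Then $t_i\ge\gamma/2$, and $t_i\ge t(x)-3\delta$ in that zone. Define $A_i$, $B$ and $G_i$ as in Lemma~\ref{le:rate}.

Cut the zones into at most $k+\tau/\delta$ \emph{beats}, each of which can be crossed in time $\delta$. Put a \emph{post} at the start of each beat, the first post being the base. A patroller who waits at a post has inspected exactly the earlier beats. By time $\tau$, station $M$ patrollers at every post other than the base, and $B$ more at each post between two zones. At time $\tau+l\delta$, every post of zone $i$ releases $G_i(l)-G_i(l-1)$ patrollers in their order of arrival. They cross the beat at top speed and wait at the next post, or finish their lap.

By \eqref{eq:props}, each release is of at most $M$ patrollers. Before each release, a post inside a zone holds $M$ patrollers, and the post between zones $i$ and $i+1$ holds
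\[
M+B+G_i(l-1)-G_{i+1}(l-1)\in[M,M+2B].
\]
The releases can therefore always be made. The fleet is at most $M(k+\tau/\delta+1)+2B(k-1)$, and Lemma~\ref{le:rate} bounds the rate.

Suppose that an attack at $x$ in zone $i$ starts at a stopping time $u\ge\tau$. The next batch of zone $i$ is drawn in $(u,u+t_i]$ and is independent of $\mathcal F_u$. At least that many patrollers are released into the beat containing $x$, and they inspect $x$ by time $u+t_i+\delta\le u+t(x)$. The conditional detection probability is thus at least $V(rt_i,p(x))$.
\end{proof}

Although the attacker sees every waiting patroller, he cannot tell how many will move next, because that has not yet been decided.

\subsection{The Value of the Game}

\begin{theorem}
\label{th:value}
No patrol of rate at most 1 guarantees more than $V_x$ at any point $x$, even against an attacker who observes nothing. If $t$ has one-sided limits at every point, then for every $p$ and $\tau$ there is a patrol of rate at most 1 that guarantees $V_x$ at all points simultaneously against an all-seeing attacker. In that case the value of the game is
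\[
\inf_{x\in[0,1]}V(t(x),p(x)),
\]
regardless of what the attacker observes.
\end{theorem}

\begin{proof}
The first statement follows as in \citet{Lin22}. We have
\[
\int_{u_0}^{u_0+T}\bigl(S_x(u+t(x))-S_x(u)\bigr)\,du\le t(x)\,D(u_0+T+t(x)).
\]
By Jensen's inequality, an attack at a uniform time in $[u_0,u_0+T]$ is detected with probability at most $V_x+o(1)$ as $T\to\infty$.

If $t$ has one-sided limits, compactness gives finitely many points between which $t$ varies by at most $\delta$. Hence $K(\delta)<\infty$ for every $\delta>0$. Choose $\delta_j\to0$ with $\delta_j\le\gamma/6$, and apply Lemma~\ref{le:patrol} with $r=(1-3\delta_j/\gamma)^{-1}$. We obtain independent patrols $P_j$, each guaranteeing $V_x$, with rates at most $1+\eps_j$, where $\eps_j\to0$. The dispatch count $D_j(u)$ of $P_j$ is bounded by a deterministic multiple of $1+u$. By dominated convergence there are constants $b_j\ge1$ and random variables $\zeta_j\ge0$, with $E[\zeta_j]\le2^{-j}$, such that
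\[
D_j(u+\tau+1/\gamma)\le(1+\eps_j+\zeta_j)u+b_j\qquad\text{for all }u\ge0.
\]

Choose increasing times $T_j$ with $(b_1+\dots+b_j)/T_j\to0$. Start $P_j$ at time $T_j$, and stop it at time $T_{j+1}+\tau+1/\gamma$ by letting its patrollers finish their laps. Every attack that starts in $[T_j+\tau,T_{j+1}+\tau)$ is covered by the guarantee of $P_j$. For $T_j\le u<T_{j+1}$,
\[
D(u)\le u+\sum_{i\le j}(\eps_i+\zeta_i)\bigl(\min\{u,T_{i+1}\}-T_i\bigr)+\sum_{i\le j}b_i .
\]
Since $\eps_i+\zeta_i\to0$ almost surely and in the mean, the combined patrol has rate at most 1.
\end{proof}

This patrol may keep more and more patrollers waiting as time goes on. We show next that large reserves cannot be avoided.

\section{Patrol Game at Two Locations}
\label{sec:two}

The argument has three parts. A near-optimal patrol must concentrate its randomness at $x$ in brief moments that recur every $t(x)$ time units. If few patrollers are between $x$ and $y$, the two points must receive the same random outcomes at the same moments. These requirements conflict when $t(x)\ne t(y)$.

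Fix an $\eps$-optimal patrol. Shift time so that $u_0=0$, with all counts still including earlier events. For a process $Z$, define
\[
\av Z=\frac1T\int_0^\infty e^{-u/T}E[Z(u)]\,du,
\]
and write $Z\preceq\theta$ when $\av Z\le C\theta$. We repeatedly use the inequality
\begin{equation}
\av{Z(\cdot+h)}\le e^{h/T}\av Z\qquad(Z\ge0,\ h\ge0).
\label{eq:shift}
\end{equation}
Because $S_x\le D$ and $\av D\le T+o(T)$, inequality \eqref{eq:shift} lets us fix one $T$ such that, for all $x$,
\begin{equation}
T\ge\eps^{-2},\qquad E[D(1/\gamma)]\le\eps T,\qquad\av{S_x(\cdot+t(x))-S_x}\le t(x)+\eps.
\label{eq:T}
\end{equation}
Write $E_u$ and $\Var_u$ for the conditional mean and variance given $\mathcal F_u$, taking jointly measurable versions. Put $\phi(z)=\|z\|(1-\|z\|)$. This function is 1-Lipschitz, and an integer-valued random variable with mean $z$ has variance at least $\phi(z)$.

\subsection{One Location}

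Let $x$ be nondegenerate, and let $\mathcal F_u$ be the observations of an attacker at $x$ against whom the patrol is $\eps$-optimal. Abbreviate $t=t(x)$, $p=p(x)$ and $m=\lfloor t\rfloor$. In each interval $I_j=(jt/2,(j+1)t/2]$, $j\ge0$, call every inspection after the first $m+1$ \emph{surplus}. Let $R(u)$ count the surplus inspections by time $u$, and put $\hat S=S_x-R$. For $0\le a\le t$ and a time step $0<\eta\le\gamma$, define
\begin{align*}
Y(u)&=\hat S(u+t)-\hat S(u), & w(u)&=E_uY(u)-t,\\
d(u)&=\dist(Y(u),\{m,m+1\}), & X_a(u)&=E_u[\hat S(u+a)-\hat S(u)],\\
\mu(u)&=X_\eta(u), & \xi(u)&=\hat S(u+\eta)-\hat S(u)-\mu(u),\\
e_a(u)&=X_a(u+\eta)-E_uX_a(u+\eta), & g(u)&=\|\mu(u)-t\|^2\,E_u[\xi(u)^2].
\end{align*}
All these variables are bounded by $C$. Here $\xi$ is the unpredicted part of the count in the next time step, and $e_a$ is what that step reveals about later inspections. If $s\le u$ and $u+\eta\le s+t$, then
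\begin{equation}
E_{u+\eta}Y(s)-E_uY(s)=\xi(u)+e_{s+t-u-\eta}(u).
\label{eq:increment}
\end{equation}

\begin{lemma}
\label{le:one}
The following hold uniformly in $a$, $\eta$ and $0<h\le1/\gamma$.
\begin{enumerate}
\item[(i)] $R(u+h)-R(u)\preceq h\eps$ and $|w|+d\preceq\eps$.
\item[(ii)] $(X_a(u+t)-X_a(u))^2\preceq\eps$ and $e_a^2\preceq\eps$.
\item[(iii)] $g\preceq\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $w^*$ and $d^*$ like $w$ and $d$, but with $S_x$ in place of $\hat S$. Put $\rho=p(1-p)^m\ge\gamma$. Comparing successive slopes shows that, for every integer $n\ge0$,
\[
1-(1-p)^n\le V_x+\rho(n-t)-\rho p\dist(n,\{m,m+1\}).
\]
The guarantee therefore implies $w^*+\eps/\rho\ge pE_ud^*\ge0$. Since $\av{w^*}\le\eps$ by \eqref{eq:T}, we obtain $|w^*|+d^*\preceq\eps$.

For $j\ge1$, the surplus in $I_j$ is at most $d^*(u)$ for every $u\in I_{j-1}$. The surplus in $I_0$ is at most $D(1/\gamma)$. Hence $T^{-1}E\int e^{-s/T}dR(s)\le C\eps$, and Fubini's theorem gives the bound on $R$. Removing the surplus changes the count in $(u,u+t]$ by $R(u+t)-R(u)$, so the bounds on $w$ and $d$ follow.

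(ii) Write $X=X_a$. Then
\[
E_uX(u+t)-X(u)=E_u[Y(u+a)-Y(u)]=E_uw(u+a)-w(u),
\]
and so
\[
E[(X(u+t)-X(u))^2]\le E[X(u+t)^2-X(u)^2]+CE\bigl[|w(u+a)|+|w(u)|\bigr].
\]
By \eqref{eq:shift} and (i), the right side averages to at most $C/T+C\eps\le C\eps$. For $u\ge t$, the variable $X(u+\eta-t)$ is $\mathcal F_u$-measurable, so
\[
E[e_a(u)^2]\le E[(X(u+\eta)-X(u+\eta-t))^2].
\]
The times $u<t$ contribute at most $C/T$ to the average.

(iii) By \eqref{eq:increment}, $t+\xi(u)=E_{u+\eta}Y(u)-w(u)-e_{t-\eta}(u)$. The first term on the right lies within $E_{u+\eta}d(u)$ of $[m,m+1]$. Thus $\dist(t+\xi,[m,m+1])^2\preceq\eps$. Write $t+\xi=m+\theta+j$, where $\theta$ is the fractional part of $t-\mu(u)$ and $j$ is a random integer. The distance from this number to $[m,m+1]$ is at least $|j|\,\|\theta\|$. Since $\theta$ is $\mathcal F_u$-measurable, $E_u[\xi^2]=\Var_uj\le E_u[j^2]$, and (iii) follows.
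\end{proof}

Call time $u$ \emph{active} at $x$ if $\phi(\mu(u))\ge\gamma/4$, and let $\alpha(u)$ be the indicator of this event. At an active time, $E_u[\xi^2]\ge\gamma/4$. At any other time $\|\mu\|<\gamma/2$, so $\|\mu-t\|\ge\gamma/2$. Consequently
\begin{equation}
E_u[\xi(u)^2]\le C(\alpha(u)+g(u)).
\label{eq:active}
\end{equation}

\subsection{Two Locations}

Let $x$ and $y$ be nondegenerate points, in either order. Let $Q(u)$ be the number of patrollers \emph{between} them, meaning those who have inspected exactly one of the two by time $u$. We consider two settings.

In the first, the patrol is $\eps$-optimal against an attacker with an accomplice, $\mathcal F_u$ consists of the observations at $x$ and $y$, and we put $z=y$. In the second, the patrol is $\eps$-optimal against an all-seeing attacker, $\mathcal F_u$ consists of all observations, and $z$ is any nondegenerate point of the interval with endpoints $x$ and $y$. In both settings $Q$ is adapted, $|S_x-S_z|\le Q$, and Lemma~\ref{le:one} applies at $x$, $y$ and $z$ with the same filtration. A subscript $x$, $y$ or $z$ indicates the location. We use a common step $\eta=t(x)/n\le\gamma$, where $n$ is an integer.

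The count $Q$ increases only when $x$ or $y$ is inspected. By Lemma~\ref{le:one}(i), there is therefore an integer $C_0=C_0(\gamma)$ such that
\begin{equation}
\ind\{Q(u+h)>Q(u)+C_0\text{ for some }0\le h\le t(x)\}\preceq\eps.
\label{eq:slow}
\end{equation}

\begin{lemma}
\label{le:two}
Suppose that $\av Q\le1/\eps$. For every $q\ge1$,
\begin{align}
\av{\ind\{Q\le q\}(\xi_x-\xi_z)^2}&\le C(\eps+q\eps\eta),\label{eq:same}\\
\av{\ind\{Q\le q\}}&\le\frac C\eta\bigl(\av{\alpha_x\ind\{Q\le q+C_0\}}+\eps\bigr).\label{eq:often}
\end{align}
\end{lemma}

\begin{proof}
At location $x$, with $t=t(x)$, define
\[
\Phi_x(u)=S_x(u)+\frac1t\int_0^tX_a(u)\,da=R(u)+\frac1tE_u\int_u^{u+t}\hat S(s)\,ds .
\]
Then $\Phi_x(u+\eta)-\Phi_x(u)=\eta+\xi_x(u)+\bar e_x(u)+\theta_x(u)$, where
\[
\bar e_x(u)=\frac1t\int_0^te_a(u)\,da,\qquad
\theta_x(u)=\frac1t\int_u^{u+\eta}E_uw(s)\,ds+R(u+\eta)-R(u).
\]
Lemma~\ref{le:one} gives $\bar e_x^2\preceq\eps$ and $|\theta_x|\preceq\eps\eta$. Make the same definitions at $z$, and put
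\[
\Psi=\Phi_x-\Phi_z,\qquad I=\xi_x+\bar e_x-\xi_z-\bar e_z.
\]
Then $|\Psi|\le Q+C$, $|I|\le C$ and $E_uI(u)=0$.

Let $q'=q+2C$. Let $F$ be the even, continuously differentiable function with $F(0)=0$ whose second derivative is 1 on $(-q',q')$ and 0 outside. It is convex, $|F'|\le q'$, and $0\le F(s)\le q'|s|$. Therefore
\[
F(\Psi(u+\eta))\ge F(\Psi(u))+F'(\Psi(u))I+\tfrac12\ind\{Q\le q\}I^2-q'|\theta_x-\theta_z|.
\]
The linear term has mean zero. Averaging and using \eqref{eq:shift}, we get
\[
\tfrac12\av{\ind\{Q\le q\}I^2}\le Cq'\eps\eta+(e^{\eta/T}-1)\,q'\av{Q+C}\le Cq\eps\eta.
\]
Together with $\bar e_x^2+\bar e_z^2\preceq\eps$, this proves \eqref{eq:same}.

For \eqref{eq:often}, work at $x$ and write $u_j=u+j\eta$. We have $\Var_uY(u)\ge\phi(t+w(u))\ge\gamma/2-|w(u)|$. Decompose this variance into the $n$ martingale increments \eqref{eq:increment} and apply \eqref{eq:active} to obtain
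\[
\frac\gamma2\le|w(u)|+C\sum_{j=0}^{n-1}E_u\bigl[\alpha(u_j)+g(u_j)+e_{t-(j+1)\eta}(u_j)^2\bigr].
\]
Multiply by $\ind\{Q(u)\le q\}$ and average. By \eqref{eq:shift}, \eqref{eq:slow} and Lemma~\ref{le:one}, each of the $n=t/\eta$ summands contributes at most $C(\av{\alpha\ind\{Q\le q+C_0\}}+\eps)$.
\end{proof}

\begin{lemma}
\label{le:reserve}
There are constants $L$ and $c$, depending only on $\gamma$, such that the following hold for $\eps\le c$.
\begin{enumerate}
\item[(i)] In the first setting, if $|t(x)-t(y)|\ge L\eps$, then $\av Q\ge c/\eps$.
\item[(ii)] In the second setting, if $\tau|x-y|\ge L\eps$ and all points between $x$ and $y$ are nondegenerate, then $\av Q\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\av Q\le1/\eps$ and, by symmetry, that $t(x)\le t(y)$. Let $L_0$ be a large constant to be chosen. The constants $C$ below do not depend on it. Put $L=2(C_0+2)L_0$, take $\eps\le\gamma/L_0$, and set $n=\lceil t(x)/(L_0\eps)\rceil$. Then $L_0\eps/2\le\eta\le L_0\eps$.

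(i) Write $u'=u+t(x)$. The steps $(u,u+\eta]$ and $(u',u'+\eta]$ are disjoint, and both lie in $(u,u+t(y)]$. By \eqref{eq:increment}, the increments of the martingale $s\mapsto E_sY_y(u)$ over them are $\xi_y(u)+e$ and $\xi_y(u')+e'$, where $e^2+e'^2\preceq\eps$. Collect the errors in
\begin{align*}
Z(u)=E_u\bigl[&(\xi_x(u)-\xi_y(u))^2+(\xi_x(u')-\xi_y(u'))^2+(\mu_x(u')-\mu_x(u))^2\\
&+e^2+e'^2+g_y(u)+|w_y(u)|+d_y(u)\bigr].
\end{align*}
Lemma~\ref{le:one}, \eqref{eq:slow} and \eqref{eq:same} give $\ind\{Q\le q\}Z\preceq\eps+q\eps\eta$.

We claim that there is $\kappa=\kappa(\gamma)>0$ such that $Z(u)\ge\kappa$ whenever $u$ is active at $x$. Suppose that $u$ is active and $Z(u)<\kappa$. Let $o(1)$ denote quantities that tend to zero with $\kappa$ at a rate depending only on $\gamma$. We have
\[
E_u[\xi_x(u)^2]\ge\gamma/4,\qquad E_u[\xi_x(u')^2]\ge E_u\phi(\mu_x(u'))\ge\gamma/4-o(1).
\]
The same bounds then hold for $\xi_y$, up to $o(1)$. Since $g_y(u)<\kappa$, the first of them forces $\|\mu_y(u)-t(y)\|=o(1)$. Hence
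\[
E_u[\xi_y(u)^2]\ge\phi(\mu_y(u))\ge\phi(t(y))-o(1).
\]
Martingale increments are orthogonal, so
\[
\Var_uY_y(u)\ge\phi(t(y))+\gamma/4-o(1).
\]
On the other hand, with $m=\lfloor t(y)\rfloor$ and $f=t(y)-m+w_y(u)$,
\[
\Var_uY_y(u)=f(1-f)+E_u[(Y_y(u)-m)(Y_y(u)-m-1)]\le\phi(t(y))+C\kappa.
\]
These bounds conflict for small $\kappa$, which proves the claim.

It follows that $\alpha_x\ind\{Q\le q\}\preceq\eps+q\eps\eta$ for every $q\ge1$. By \eqref{eq:often},
\[
\av{\ind\{Q\le q\}}\le C(1/L_0+q\eps).
\]
Take $L_0\ge4C$ and $q=1/(4C\eps)$, which is at least 1 for small $\eps$. The right side is then at most $1/2$, so $\av Q\ge q/2$.

(ii) Divide the interval between $x$ and $y$ into $C_0+2$ equal parts, with midpoints $z_j$. Crossing half of a part takes time at least $\eta$. A patroller who inspects $z_j$ during $(u,u+\eta]$ is therefore between the endpoints of part $j$ at time $u$. If $Q(u)\le C_0+1$, then some part is empty. The attacker knows which, so $\xi_{z_j}(u)=0$ for that part. Hence
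\[
\frac\gamma4\,\alpha_x\ind\{Q\le C_0+1\}\le\sum_j\ind\{Q\le C_0+1\}\,E_u[(\xi_x-\xi_{z_j})^2]\preceq\eps
\]
by \eqref{eq:same}. Now \eqref{eq:often} gives $\av{\ind\{Q\le1\}}\le C/L_0\le1/2$ for large $L_0$, so $\av Q\ge1$.
\end{proof}

\section{The Size of the Fleet}
\label{sec:fleet}

A patroller is between the endpoints of at most one of a family of intervals with disjoint interiors. The reserves in Lemma~\ref{le:reserve} therefore add up along the perimeter, and their sum matches the construction in Section~\ref{sec:zones}.

\begin{theorem}
\label{th:fleet}
There is a constant $C=C(\gamma)$ such that, for $0<\eps<1/C$,
\[
\Na(\eps)\le C\left(1+\frac{K(\eps/C)+\tau}{\eps}\right).
\]
If every point is nondegenerate, then also
\[
\Na(\eps)\ge\frac1C\left(1+\frac{K(C\eps)+\tau}{\eps}\right)
\qquad\text{and}\qquad
\Nc(\eps)\ge\frac{K(C\eps)}{C\eps}.
\]
If every point is nondegenerate and $t$ lacks a one-sided limit somewhere, then for some $\eps>0$ no patrol is $\eps$-optimal against an attacker with an accomplice, even with an unlimited fleet.
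\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{le:patrol} with $r=1-C\delta$, so that the rate is at most 1. Because $V$ is 1-Lipschitz in its first argument, the guarantee is at least $V_x-C'\delta$ for some $C'=C'(\gamma)$. Take $\delta=\eps/C'$.

For the lower bounds, apply Lemma~\ref{le:reserve}(i) to each pair in the definition of $K(L\eps)$. This gives $\Nc(\eps)\ge cK(L\eps)/\eps$. Applying Lemma~\ref{le:reserve}(ii) to $\lfloor\tau/(L\eps)\rfloor$ intervals of equal length gives $\Na(\eps)\ge\lfloor\tau/(L\eps)\rfloor$. Finally, $\Na(\eps)\ge1$ for $\eps<\gamma^2$, because $V_x\ge\gamma^2$. These three bounds imply the stated one.

If $t$ lacks a one-sided limit, then $K(L\eps)=\infty$ for all small $\eps$. The choice of $T$ in \eqref{eq:T} does not depend on the location. An $\eps$-optimal patrol would thus have arbitrarily many intervals with disjoint interiors and $\av Q\ge c/\eps$ on each. This is impossible, since the sum of these averages is at most $\av D<\infty$.
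\end{proof}

For example, suppose that every point is nondegenerate and that the attack time is a step function with $j$ jumps. For small $\eps$, the fleet needed against an all-seeing attacker is of order $1+(j+\tau)/\eps$. Each change in the attack time costs a reserve of order $1/\eps$, however small the change is, once it exceeds a constant multiple of $\eps$.

\section{A Lone Attacker}
\label{sec:lone}

Against a lone attacker, the zones may reuse the same random numbers at different times, since he cannot see them being used elsewhere. Neighboring zones then make almost the same demands, and little reserve is needed between them. In this section, constants may depend on $t$, $p$ and $\tau$.

\begin{theorem}
\label{th:lone}
Suppose that $t$ is continuous, nonconstant and of bounded variation, and that $p$ is bounded away from 0 and 1. For all sufficiently small $\eps$,
\[
\frac c\eps\le\Nl(\eps)\le\frac{C\log^4(1/\eps)}{\eps}
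\qquad\text{and}\qquad
\frac c{\eps^2}\le\Nc(\eps)\le\Na(\eps)\le\frac C{\eps^2}.
\]
\end{theorem}

\begin{proof}
The range of $t$ contains a closed interval $\mathcal T$ of positive length that contains no integer. After decreasing $\gamma$, every $x$ with $t(x)\in\mathcal T$ is nondegenerate.

\medskip\noindent
\textit{1. The bounds with accomplices.}
Bounded variation gives $K(\delta)\le C/\delta$, so Theorem~\ref{th:fleet} yields the upper bound. By the intermediate value theorem, there are $c/\eps$ points, in order along the perimeter, whose attack times lie in $\mathcal T$ and successively differ by $L\eps$. Summing Lemma~\ref{le:reserve}(i) over successive pairs yields the lower bound.

\medskip\noindent
\textit{2. The lower bound for a lone attacker.}
Put $\sigma_x^2=\phi(t(x))/t(x)$. The function $\phi(s)/s$ is not constant on $\mathcal T$, so there are nondegenerate points $x$ and $y$ with $\sigma_x\ne\sigma_y$. Fix an $\eps$-optimal patrol with fleet $N$, and let $H=(\kappa/\eps)^2$ with $\kappa\in(0,1)$.

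Apply Lemma~\ref{le:one}(i) at $x$, using only the observations there. The conditional law of $Y(s)$ is within $|w(s)|+2E_sd(s)$ of the law of a batch of mean $t=t(x)$, in the Wasserstein distance of order 1. In the sum of the variables $Y(u+jt)$, $0\le j<\lfloor H/t\rfloor$, replace the terms by independent batches one at a time, starting from the last. Each replacement changes the averaged expectation of a 1-Lipschitz function of the sum by at most $C\eps$. The surplus inspections and the final incomplete period contribute $O(1+\eps H)$. The central limit theorem now gives, as $\eps\to0$,
\[
\av{|S_x(\cdot+H)-S_x-H|}=\bigl(\sigma_x\sqrt{2/\pi}+o(1)\bigr)\sqrt H+O(\eps H).
\]
The same holds at $y$. Since $|S_x-S_y|\le N$, the two left sides differ by at most $2N$. Choosing $\kappa$ small compared with $|\sigma_x-\sigma_y|$ gives $N\ge c/\eps$.

\medskip\noindent
\textit{3. A patrol for a lone attacker.}
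Let $H\ge\tau$ be a large power of 2 and let $r\in[1/2,1]$. Put $\beta=\lceil C_1\log H\rceil$, where $C_1$ is a large constant, and put $B=\beta\log_2H$. Divide the perimeter into $k\le CH$ zones such that $t$ varies by at most $1/H$ on the closure of each. Let $t_i$ be the infimum of $t$ on zone $i$, so that $|t_i-t_{i+1}|\le1/H$.

Patrollers wait only at posts between zones, which are stocked by time $\tau$, and they otherwise move at top speed. Define the \emph{local time} at $x$ to be the real time minus $\tau(1+x)$, so that travel takes no local time. Round $l$ occupies local times $[(l-1)H,lH)$. In this round zone $i$ releases, at local time $(l-1)H+jt_i$ for each integer $0\le j<H/t_i$, a batch of size
\[
\lfloor rt_i+U_{l,j}\rfloor.
\]
The $U_{l,j}$ are independent uniform variables shared by all zones. There is one exception. If, for some pair of adjacent zones, this formula has given different values at $\beta$ or more indices $j'<j$ of the round, then the batch with index $j$ has size $M$ in every zone. Let $A_i(l)$ be the total for zone $i$ in round $l$, and define $G_i$ by \eqref{eq:rule}. At local time $lH$, zone $i$ releases a supplement of $G_i(l)-G_i(l-1)-A_i(l)$ patrollers.

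Every attack in zone $i$ meets the next batch of that zone, say the one with index $(l,j)$. The attacker's observations, and whether the exception applies, are determined by earlier rounds and by the $U_{l,j'}$ with $j'<j$. Thus the patrol guarantees $V(rt_i,p(x))$, which is at least $V(r(t(x)-1/H),p(x))$.

At any local time within a round, the numbers of batches released so far by adjacent zones differ by at most $C$. Their batches of equal index differ at most $\beta$ times. Their cumulative releases therefore always differ by at most $B+C\beta$, and a stock of this size at each post suffices. By \eqref{eq:props}, each supplement is at most $Ck\beta$. The number on duty is at most the total initial stock, plus the largest difference between the cumulative releases of zones 1 and $k$, plus the most that zone $k$ releases in an interval of length $\tau$. The fleet is therefore at most $CkB\le CH\log^2H$.

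\medskip\noindent
\textit{4. The rate of this patrol.}
Consider $H$ consecutive rounds. Let $W_i(l)$ be the total for zone $i$ in round $l$ when the exception is ignored, minus its mean. That mean is at most $rH+M$. For zones $i\ne i'$, the difference $W_i(l)-W_{i'}(l)$ is a sum of independent, bounded, centered terms indexed by $j$. At most $CH$ indices are used by both zones, each with variance at most $|i-i'|/H$. At most $C|i-i'|$ indices are used by only one. The total variance is thus at most $C|i-i'|$. Also, $W_i(l)$ has variance at most $CH$.

By Bernstein's inequality, each of the bounds
\begin{equation}
\Bigl|\sum_{l\in\mathcal I}(W_i(l)-W_{i'}(l))\Bigr|\le\beta(|\mathcal I|+|i-i'|),\qquad
\sum_{l=1}^HW_i(l)\le\beta H,
\label{eq:good}
\end{equation}
where $\mathcal I$ is an interval of rounds, fails with probability at most $2e^{-c\beta}$. The number of disagreements between two adjacent zones in a round is binomial with bounded mean, so it reaches $\beta$ with probability at most $Ce^{-\beta}$. There are at most $CH^4$ such events. For large $C_1$, with probability at least $1-1/H$, all the bounds \eqref{eq:good} hold and the exception never applies.

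On this event, take a path $\pi$ with displacement $J$. For $0\le s\le\log_2H$, let $\pi^s$ be constant on each dyadic block of $2^s$ rounds and agree with $\pi$ at the start of the block. The paths $\pi^s$ and $\pi^{s+1}$ differ only on the second half of each block of $2^{s+1}$ rounds, and there by at most the displacement of $\pi$ within the block. By \eqref{eq:good}, the sums of $W$ along them differ by at most $\beta(H+J)$. Since $\pi^0=\pi$ and the last of these paths is constant,
\[
\sum_{l=1}^HW_{\pi_l}(l)\le\beta H+B(H+J).
\]
Every path therefore has weight at most $rH^2+CBH$. Off this event, every path has weight at most $CH^2$.

The $H$ rounds last $H^2$ time units. By \eqref{eq:path} and the law of large numbers, the rate is at most $r+C(\log^2H)/H$. Choose $r$ to make this bound equal to 1. The guarantee is then at least $V_x-C(\log^2H)/H$. Taking $H$ of order $\eps^{-1}\log^2(1/\eps)$ completes the proof.
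\end{proof}

Theorem~\ref{th:lone} has a direct reading when all points are equally vulnerable. For instance, if $t(x)=(1+x)/4$ and $p(x)=1/(2+2x)$, then $V_x=1/8$ everywhere. With a fleet of $N$, the value falls short of $1/8$ by an amount between $c/N$ and $C(\log^4N)/N$ against a lone attacker. With one accomplice, the shortfall is of order $1/\sqrt N$.

\section{Concluding Remarks}
\label{sec:conclusion}

The results separate two resources. When the attack time has one-sided limits, the dispatch rate determines the detection probability that can be reached, regardless of what the attacker sees. The number of patrollers on duty determines how closely it can be approached. Our patrols do not depend on $p$. They therefore remain valid if the defender raises $p$ at difficult spots by slowing down there, as \citet{Lin22} suggests. One only has to measure position by the travel time at the chosen speeds.

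The lower bounds concern the conditional guarantee \eqref{eq:guarantee}, required at every point. A defender who cares only about the weakest point may need fewer patrollers when the other points have protection to spare. Some nondegeneracy is also necessary. If every $t(x)$ is an integer, evenly spaced patrollers are optimal with no reserve at all.

We have not optimized the constants, and we do not know whether the logarithmic factor in Theorem~\ref{th:lone} can be removed. The lower bounds also rely on the rule that patrollers do not turn back. Patrols that may reverse, and accomplices who delay patrollers as well as watch them, call for a separate analysis.

\end{document}
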